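\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newcommand{\Rev}{\mathrm{Rev}}

\title{The Revenue Gain from Weaker Bidders in the All-Pay Auction with Independent Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an all-pay auction with bounded, positive, independent private values, lowering value distributions in first-order stochastic dominance can raise expected revenue. This paper determines by how much. For two bidders with values in $(0,1]$, we find the least upper bound on revenue after a weakening as a function of revenue before it. The gain is at most $1/8$, but the ratio is unbounded, even if only the weaker bidder is weakened. For values in $[1,\kappa]$, the supremum of the ratio is within $3/2$ of $\sqrt{\kappa/8}$. We also find the least upper bound on the revenue of an asymmetric pair given the revenues of the two corresponding symmetric auctions. This sharpens the result of Ding (2026) that weakening one of two symmetric bidders lowers revenue. That result fails for every number $n\ge3$ of bidders. The largest relative gain over the symmetric benchmark, across distributions and equilibria, is of exact order $1/n$.
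\end{abstract}

\section{Introduction}

This paper asks how much the organizer of an all-pay auction can gain when the bidders come to value the prize less. Some gain is possible under complete information. Two bidders with known values $v\ge w$ spend $w(1+w/v)/2$ in expectation \citep{hillman,baye96}, so lowering $v$ to $w$ raises revenue, by a factor of less than two. The same force underlies the exclusion principle of \citet{baye93}. With private values, the equilibrium of \citet{amann} depends on two entire distributions, and much less is known.

The starting point is \citet{ding}, who solves the two-bidder auction for arbitrary bounded distributions of positive, independent private values. Call a downward shift in first-order stochastic dominance a \emph{weakening}. Ding's Proposition~3 shows that weakening one of two symmetric bidders lowers revenue. Ding's Example~3 shows that, away from symmetry, weakening the weaker bidder can raise revenue, in that case by just under five percent. We determine how far the proposition can be improved in three directions: dropping symmetry, quantifying the loss, and adding bidders.

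The first result is the exact frontier for two bidders and an arbitrary starting point (Theorem~\ref{th:frontier}). If values lie in $(0,1]$ and revenue is $r$, then no weakening of one or both bidders yields more than $\Psi(r)$, for an explicit function $\Psi$. Every point of its graph can be approached. The largest absolute gain is $1/8$, the same as under complete information. The relative gain behaves very differently. Since $\Psi(r)\sim\sqrt r/2$ for small $r$, a weakening can multiply revenue by any factor, and weakening the weaker bidder is enough. With values in $[1,\kappa]$, the largest factor is $\sqrt{\kappa/8}+O(1)$ (Corollary~\ref{co:ratio}).

The second result is a sharp quantitative form of Ding's proposition (Theorem~\ref{th:benchmarks}). Let $R_1\ge R_2$ be the revenues of two symmetric two-bidder auctions. An auction with one bidder from each raises at most $R_1\Phi(R_2/R_1)$, and the function $\Phi$ cannot be lowered at any point. The distributions need not be ordered. It follows that pairing like with like raises at least as much as pairing across two populations. Related comparisons include the derivatives at symmetry computed by \citet{kirk13} and \citet{ding}, and the symmetric benchmarks of \citet{cantillon} for first- and second-price auctions.

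The third result shows that the proposition is a two-bidder phenomenon (Theorem~\ref{th:n}). For each $n\ge3$, there is a symmetric auction in which weakening a single bidder produces an equilibrium with higher revenue. In a three-bidder example, every equilibrium after the weakening raises more than every equilibrium before it. The failure is limited, however. No weakening of a symmetric auction multiplies its benchmark revenue by more than $(n+1)/(n-1)$ in any equilibrium, and a gain of order $1/n$ is attainable. The construction uses partial participation, a feature of many-bidder contests found by \citet{baye96} and \citet{parreiras}.

Section~\ref{sec:frontier} sets up the model and gives the two-bidder frontier. Section~\ref{sec:sym} treats symmetric benchmarks, first with two bidders and then with more. Section~\ref{sec:conc} lists what remains open. The Appendix contains the proofs not given in the text.

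\section{The Two-Bidder Frontier}\label{sec:frontier}

Risk-neutral bidders submit nonnegative bids for one prize. All bids are paid, the highest wins, and ties are broken uniformly. Bidder $i$ privately knows her value $Q_i(p_i)$, where the $p_i$ are independent and uniform on $(0,1]$. Throughout, a \emph{quantile function} is bounded, nondecreasing, left-continuous and strictly positive on $(0,1]$. A profile $(W_i)$ is a \emph{weakening} of $(Q_i)$ if $W_i\le Q_i$ for all $i$. Revenue is the expected sum of the bids in a Bayesian Nash equilibrium.

There are two bidders until Section~\ref{sec:n}. Define
\[
S_i(p)=\int_p^1\frac{ds}{Q_i(s)},\qquad
a_i(t)=\begin{cases}Q_i(S_i^{-1}(t))&0\le t<S_i(0),\\0&t\ge S_i(0),\end{cases}
\qquad x_i(t)=\int_0^ta_i(s)\,ds,
\]
where $S_i(0)$ may be infinite. Then $a_i$ is nonincreasing and $x_i(S_i(p))=1-p$. One can think of $t$ as a clock that runs from the highest bid downward. At time $t$, bidder $i$'s current value is $a_i(t)$, and a mass $x_i(t)$ of her types has been passed. This parametrization comes from \citet[Appendices A.4 and A.6]{ding}, and we use the following results of that paper.

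\begin{lemma}[\citealt{ding}]\label{lm:ding}
The two-bidder auction has an equilibrium, and each bidder's joint distribution of value and bid is the same in all equilibria.
\begin{itemize}
\item[\textup{(i)}] The bid of bidder $i$ at quantile $p$, against opponent $j$, is
\[
b_i(p)=\int_0^pa_j(S_i(s))\,ds=\int_{S_i(p)}^\infty a_1a_2\,dt .
\]
\item[\textup{(ii)}] Revenue is $\Rev(Q_1,Q_2)=\int_0^\infty(x_1+x_2)a_1a_2\,dt$.
\item[\textup{(iii)}] The highest bid $\bar b(Q_1,Q_2)=b_1(1)=b_2(1)$ is nondecreasing in each $Q_i$.
\end{itemize}
\end{lemma}

Part (i) is Ding's Theorem~1, written symmetrically, and (ii) follows from it by Fubini's theorem. Part (iii) is a consequence of Ding's Theorem~2, which for smooth distributions is due to \citet{kirk08}. By (i), $b_i$ is convex, $b_i(0)=0$, and the slope of $b_i$ never exceeds the opponent's highest value.

Revenue scales with values, so we may normalize the upper bound on values to one.

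\begin{theo}\label{th:frontier}
If $W_i\le Q_i\le1$ for $i=1,2$, then $\Rev(W_1,W_2)\le\Psi(\Rev(Q_1,Q_2))$, where
\[
\Psi(r)=\begin{cases}
\frac12\,(r+\sqrt r)&0\le r\le\frac14,\\[3pt]
r+\frac18&\frac14\le r\le\frac38,\\[3pt]
\frac12\,(\sqrt{1+8r}-1)&\frac38\le r\le1.
\end{cases}
\]
For every $r\in(0,1]$, the point $(r,\Psi(r))$ is a limit of pairs $(\Rev(Q_1,Q_2),\Rev(Q_1,W_2))$ with $Q_1\le1$ and $W_2\le Q_2\le1$. If $r\le1/4$, one can also require $Q_2\le Q_1$.
\end{theo}

One family of examples traces out the whole frontier. It lies in the two-type class solved by \citet{szech}.

\begin{eg}\label{eg:two}
Fix $c,q\in(0,1]$ and $0<\delta\le cq$. Bidder 1 has value $c$. Bidder 2 has value $1$ with probability $q$ and value $\delta$ otherwise. Then $a_1=c$ on $[0,1/c)$ and $a_2=1$ on $[0,q)$. Times after $q$ contribute at most $2\delta$ to revenue, so
\[
\Rev(Q_1,Q_2)\longrightarrow\tfrac12c(1+c)q^2\qquad\text{as }\delta\to0.
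\]
Now lower bidder 2's high value from $1$ to $cq$. Then $a_2=cq$ on all of $[0,1/c)$, and
\[
\Rev(Q_1,W_2)=\tfrac12cq(1+q).
\]
The three pieces of $\Psi$ are obtained from $c=1$ and $q\le\frac12$, from $cq=\frac12$, and from $q=1$ and $c\ge\frac12$.
\end{eg}

Take $c=1$ and $q$ small. Before the weakening, bidder 1 mostly concedes to the rare serious opponent, and bids almost nothing with probability $1-q$. Afterwards, that opponent bids over nearly the same range $[0,q]$, but each unit of bid must buy her $1/q$ times as much winning probability. Bidder 1 therefore spreads all her bids over this range. Revenue rises from about $q^2$ to about $q/2$.

The upper bound rests on a comparison that holds at each quantile. Although a weakening may raise one bidder's bid a great deal, it cannot lift both bids above the larger of the original ones.

\begin{lemma}\label{lm:interlace}
Let $(W_1,W_2)$ be a weakening of $(Q_1,Q_2)$, with bid functions $b_i^W$ and $b_i^Q$. Then $\min_ib_i^W(p)\le\max_ib_i^Q(p)$ for every $p\in(0,1]$.
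\end{lemma}

\begin{proof}
Consider the truncated auction with quantile functions $s\mapsto Q_i(ps)$, and let $B^Q$ be $p$ times its highest bid. Truncation replaces $S_i(s)$ by $(S_i(ps)-S_i(p))/p$, and hence $a_i(t)$ by $a_i(S_i(p)+pt)$. By Lemma~\ref{lm:ding}(i),
\[
B^Q=\int_0^\infty a_1(S_1(p)+t)\,a_2(S_2(p)+t)\,dt .
\]
As both $a_i$ are nonincreasing, $B^Q$ lies between $b_1^Q(p)$ and $b_2^Q(p)$. The same holds for $W$. Lemma~\ref{lm:ding}(iii), applied to the truncated auctions, gives $B^W\le B^Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frontier}]
Write $r=\Rev(Q_1,Q_2)$, $r'=\Rev(W_1,W_2)$ and $\bar b=\bar b(Q_1,Q_2)\le1$. Convexity and Lemma~\ref{lm:ding}(iii) give $b_i^W(p)\le p\bar b$. The bound on slopes gives $b_i^Q(p)\ge(\bar b-1+p)_+$, whose integral is $\bar b^2/2$. Hence
\begin{equation}\label{eq:sandwich}
r'\le\bar b\le\sqrt r .
\end{equation}
By Lemma~\ref{lm:interlace},
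\begin{equation}\label{eq:gain}
r'-r\le\int_0^1\max_ib_i^W\,dp-\int_0^1\min_ib_i^Q\,dp\le\tfrac12\bar b(1-\bar b).
\end{equation}
So $r'\le r+1/8$ always. If $r\le1/4$, then \eqref{eq:sandwich} and \eqref{eq:gain} give $r'-r\le(\sqrt r-r)/2$. If $r\ge3/8$, then either $r'\le1/2\le\Psi(r)$, or $1/2<r'\le\bar b$. In the latter case $r'-r\le r'(1-r')/2$, which is equivalent to $r'\le\Psi(r)$. Sharpness follows from Example~\ref{eg:two}.
\end{proof}

Large ratios require widely dispersed values. The next result, proved in Appendix~\ref{ap:ratio}, says how widely.

\begin{coro}\label{co:ratio}
Let $\Gamma(\kappa)$ be the supremum of $\Rev(W_1,W_2)/\Rev(Q_1,Q_2)$ over $1\le W_i\le Q_i\le\kappa$. Then
\[
\sqrt{\kappa/8}\le\Gamma(\kappa)\le\sqrt{\kappa/8}+\tfrac32 .
\]
The lower bound holds even if the bidders are stochastically ordered and only the weaker one is weakened.
\end{coro}

\section{Symmetric Benchmarks}\label{sec:sym}

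We now compare an asymmetric auction with symmetric ones. With two bidders, Ding's inequality can be strengthened to an exact frontier. With more, it is false.

\subsection{Two Bidders}

Let $F_i$ be the c.d.f.\ of bidder $i$'s value. Against a copy of herself, she generates revenue
\[
R_i=\Rev(Q_i,Q_i)=2\int_0^1(1-p)Q_i(p)\,dp=\int_0^\infty(1-F_i(v))^2\,dv .
\]
For $\theta>0$, define
\[
k(\theta)=\frac{\sinh\theta\cosh\theta+\theta}{\sinh^2\theta},\qquad
\tau(\theta)=\sinh\theta\cosh\theta-\theta,
\]
\[
\lambda(\theta)=\frac1{2k(\theta)^2},\qquad
\mu(\theta)=\frac{k(\theta)\cosh^2\theta}{2\tau(\theta)},\qquad
\Phi(\rho)=\inf_{\theta>0}\{\lambda(\theta)+\mu(\theta)\rho\}.
\]

\begin{theo}\label{th:benchmarks}
For any two quantile functions, labeled so that $R_1\ge R_2$,
\[
\Rev(Q_1,Q_2)\le R_1\,\Phi(R_2/R_1).
\]
For every $\rho\in(0,1]$, there is a sequence of pairs with $Q_2\le Q_1$ along which $R_2/R_1\to\rho$ and $\Rev(Q_1,Q_2)/R_1\to\Phi(\rho)$.
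\end{theo}

The idea is to slice the auction according to bidder 2's value. Each slice behaves like an auction in which bidder 2 has just one nonzero value. Revenue and $R_2$ are integrals over the slices, and $R_1$ is at least the corresponding integral. The problem thus reduces to the following inequality for a single curve.

\begin{lemma}\label{lm:curve}
If $\xi$ is absolutely continuous and nondecreasing on $[0,Y]$ with $\xi(0)=0$, then for every $\theta>0$,
\[
\int_0^Y(\xi+y)\,\xi'\,dy\le2\lambda(\theta)\int_0^Y\xi\,(\xi')^2\,dy+\mu(\theta)Y^2 .
\]
For any $d>0$, equality holds on the curve $\xi=d\sinh^2w$, $y=d\,\tau(w)/k(\theta)$, $w\in[0,\theta]$.
\end{lemma}

Appendices~\ref{ap:curve} and \ref{ap:bench} give the details. In the limiting extremal auction, the weaker bidder has value zero or one, while the stronger bidder's distribution has a Pareto tail of index two.

Both ends of the frontier take a simple form. As $\theta\to0$, we have $\lambda\sim\theta^2/8$ and $\mu\sim3/(2\theta^4)$. Since $\lambda$ is increasing, only small $\theta$ matter when $\rho$ is small, and minimization gives
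\[
\Phi(\rho)\sim\tfrac38(3\rho)^{1/3}\qquad\text{as }\rho\to0 .
\]
Under complete information the corresponding ratio is only $\rho(1+\rho)/2$. As $\theta\to\infty$, both $\lambda$ and $\mu$ tend to $1/2$, which yields the next result.

\begin{coro}\label{co:avg}
For any two quantile functions, $\Rev(Q_1,Q_2)\le(R_1+R_2)/2$. In particular, if $W_1,W_2\le Q$, then
\[
\Rev(Q,Q)-\Rev(W_1,W_2)\ge\int_0^1(1-p)\bigl(2Q(p)-W_1(p)-W_2(p)\bigr)\,dp .
\]
\end{coro}

An organizer who has two bidders from each of two populations, and runs two auctions, therefore does best by keeping the populations apart. For ordered distributions, the first inequality is implicit in Ding's proof of Proposition~3, and \citet{luo} observe a comparison of this kind in a numerical example. The corollary needs no ordering and allows both bidders to be weakened.

\subsection{Three or More Bidders}\label{sec:n}

With $n$ bidders who share the quantile function $Q$, the symmetric equilibrium bid is $\int_0^pQ(s)\,d(s^{n-1})$. Its revenue is the expected second-highest value,
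\[
R^{(n)}(Q)=n(n-1)\int_0^1(1-p)p^{n-2}Q(p)\,dp .
\]
The symmetric auction can have other equilibria \citep{baye96}, but none raises more than $R^{(n)}(Q)$; see Lemma~\ref{lm:n}(v) in the Appendix.

\begin{theo}\label{th:n}
Let $n\ge3$.
\begin{itemize}
\item[\textup{(i)}] If $W_1,\dots,W_n\le Q$, then every equilibrium under $(W_1,\dots,W_n)$ has revenue at most $\frac{n+1}{n-1}R^{(n)}(Q)$.
\item[\textup{(ii)}] For some three-valued $Q$, weakening $\lfloor n/2\rfloor$ bidders produces an auction that has an equilibrium with revenue at least $\bigl(1+\frac1{400n}\bigr)R^{(n)}(Q)$.
\item[\textup{(iii)}] For some three-valued $Q$, weakening one bidder produces an auction that has an equilibrium with revenue strictly above $R^{(n)}(Q)$.
\end{itemize}
\end{theo}

The proof is in Appendices~\ref{ap:upper} and \ref{ap:lower}. For part (i), each bidder earns at least as much as a hypothetical outsider who must beat all $n$ bids. An outsider with value $v$ is outbid by the type at quantile $p$ only if that type's value is at least $pv$. This bounds revenue by that of a symmetric auction with one more bidder and inflated values, a comparison reminiscent of \citet{bulow}.

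The next example shows that the gain need not depend on equilibrium selection.

\begin{eg}\label{eg:three}
Three bidders have values $6$, $7$ and $14$ with probabilities $\frac{12}{25}$, $\frac{12}{25}$ and $\frac1{25}$. No equilibrium raises more than
\[
R^{(3)}(Q)=6+\tfrac{8792}{15625}\approx6.563 .
\]
Weaken bidder 3, so that she has values $6$ and $7$ with probabilities $\frac{14}{25}$ and $\frac{11}{25}$. An equilibrium exists, and every equilibrium has revenue
\[
6+\tfrac{9416}{15625}\approx6.603 .
\]
The verification is in Appendix~\ref{ap:eg}.
\end{eg}

Removing bidder 3's rare high type costs little directly, because two high types seldom meet. It does make her face tougher opposition than her rivals face. Her low type drops out and her middle type loses its information rent, while bidders 1 and 2 go on competing at low bids. With only two bidders, there would be no such pair left to compete.

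\section{Conclusion}\label{sec:conc}

With two bidders and independent private values, the failure of revenue monotonicity has an exact size. It is at most one eighth of the highest value, yet unbounded relative to revenue. The protection that symmetry offers has a sharp quantitative form for two bidders. For $n\ge3$ it survives only up to a factor $1+\Theta(1/n)$.

Two questions remain. The constants in Theorem~\ref{th:n} do not match, and we have not determined the largest gain for any fixed $n\ge3$. We also have no counterpart of Theorem~\ref{th:frontier} for three or more initially asymmetric bidders, since Lemma~\ref{lm:interlace} depends on the two-bidder formula.

\begin{thebibliography}{99}
\bibitem[Amann and Leininger(1996)]{amann} Amann, E. and W. Leininger (1996). Asymmetric all-pay auctions with incomplete information: the two-player case. \emph{Games and Economic Behavior} 14, 1--18.
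\bibitem[Baye et al.(1993)]{baye93} Baye, M. R., D. Kovenock and C. G. de Vries (1993). Rigging the lobbying process: an application of the all-pay auction. \emph{American Economic Review} 83, 289--294.
\bibitem[Baye et al.(1996)]{baye96} Baye, M. R., D. Kovenock and C. G. de Vries (1996). The all-pay auction with complete information. \emph{Economic Theory} 8, 291--305.
\bibitem[Bulow and Klemperer(1996)]{bulow} Bulow, J. and P. Klemperer (1996). Auctions versus negotiations. \emph{American Economic Review} 86, 180--194.
\bibitem[Cantillon(2008)]{cantillon} Cantillon, E. (2008). The effect of bidders' asymmetries on expected revenue in auctions. \emph{Games and Economic Behavior} 62, 1--25.
\bibitem[Chawla and Hartline(2013)]{chawla} Chawla, S. and J. D. Hartline (2013). Auctions with unique equilibria. \emph{Proceedings of the 14th ACM Conference on Electronic Commerce}, 181--196.
\bibitem[Ding(2026)]{ding} Ding, Y. (2026). An explicit solution for the two-bidder all-pay auction with arbitrary type distributions. arXiv:2609.14041.
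\bibitem[Hillman and Riley(1989)]{hillman} Hillman, A. L. and J. G. Riley (1989). Politically contestable rents and transfers. \emph{Economics and Politics} 1, 17--39.
\bibitem[Kirkegaard(2008)]{kirk08} Kirkegaard, R. (2008). Comparative statics and welfare in heterogeneous all-pay auctions: bribes, caps, and performance thresholds. \emph{The B.E. Journal of Theoretical Economics} 8, 1--32.
\bibitem[Kirkegaard(2013)]{kirk13} Kirkegaard, R. (2013). Incomplete information and rent dissipation in deterministic contests. \emph{International Journal of Industrial Organization} 31, 261--266.
\bibitem[Luo et al.(2018)]{luo} Luo, T., S. S. Kanhere, S. K. Das and H.-P. Tan (2018). Optimal prizes for all-pay contests in heterogeneous crowdsourcing. arXiv:1812.04848.
\bibitem[Parreiras and Rubinchik(2010)]{parreiras} Parreiras, S. O. and A. Rubinchik (2010). Contests with three or more heterogeneous agents. \emph{Games and Economic Behavior} 68, 703--715.
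\bibitem[Szech(2011)]{szech} Szech, N. (2011). Asymmetric all-pay auctions with two types. Working paper, University of Bonn.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Omitted proofs}

\subsection{Proof of Corollary~\ref{co:ratio}}\label{ap:ratio}

Rescale values to $[\delta,1]$ with $\delta=1/\kappa$, and keep the notation of the proof of Theorem~\ref{th:frontier}. By Lemma~\ref{lm:ding}(i), the bidder with the smaller $S_i(0)$ has a bid function with slope at least $\delta$ everywhere. Hence $\bar b\ge\delta$ and
\[
\max_ib_i^Q(p)\ge\max\{\delta p,\ \bar b-1+p\}\ge\delta p+(\bar b-\delta-1+p)_+ .
\]
Put $z=\bar b-\delta/2$. Integrating, and adding the bound on $\min_ib_i^Q$, gives
\[
r\ge\frac\delta2+\frac{(\bar b-\delta)^2}2+\frac{\bar b^2}2\ge\frac\delta2+z^2\ge\max\Bigl\{\frac\delta2,\ z\sqrt{2\delta}\Bigr\}.
\]
By \eqref{eq:gain}, $r'-r\le z/2+\delta/4\le r\bigl(1/\sqrt{8\delta}+1/2\bigr)$. This is the upper bound.

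The lower bound is trivial for $\kappa\le8$. Otherwise take $c=1$ and $q=\sqrt{\delta/2}\ge\delta$ in Example~\ref{eg:two}. Since $\delta=2q^2$,
\[
r=q^2+\delta\int_q^1\bigl(t+q+\delta(t-q)\bigr)dt
\le\frac\delta2+\delta\Bigl(\frac{1-q^2}2+q-q^2+\frac\delta2\Bigr)\le\delta(1+q).
\]
As $r'=q(1+q)/2$, the ratio is at least $q/(2\delta)=\sqrt{\kappa/8}$. \qed

\subsection{Proof of Lemma~\ref{lm:curve}}\label{ap:curve}

All three terms are homogeneous of degree two under a common rescaling of $\xi$ and $y$, so let $Y=1$. Write $k=k(\theta)$ and $X=\xi(1)$. The function $k(u)=\coth u+u/\sinh^2u$ decreases strictly from $\infty$ to $1$, so $k>1$. After an integration by parts, the claim is that
\[
D:=\frac{X^2}2+X-\int_0^1\Bigl(\xi+\frac{\xi(\xi')^2}{k^2}\Bigr)dy\le\mu(\theta).
\]
For any $d\ge0$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
(\xi+d)+\frac{\xi(\xi')^2}{k^2}\ge\frac2k\sqrt{\xi(\xi+d)}\;\xi' .
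\end{equation}
Therefore
\[
D\le V(X,d):=\frac{X^2}2+X+d-\frac2k\int_0^X\sqrt{z(z+d)}\,dz .
\]
We choose $d$ according to $X$.

\emph{Case $X>k$.} For $u>0$, set $d(u)=k/\tau(u)$ and $X(u)=d(u)\sinh^2u$. Since $\tau'(w)=2\sinh^2w$, the ratio $\tau(u)/\sinh^2u$ is the average of $\tanh w$ over $[0,u]$ with weight $(\sinh^2w)'$. So $X(u)$ decreases strictly from $\infty$ to $k$, and $X=X(u)$ for some $u$. At the point $(X(u),d(u))$, the substitution $z=d\sinh^2w$ gives
\[
\frac{\partial V}{\partial d}=1-\frac1k\int_0^X\sqrt{\frac z{z+d}}\,dz=1-\frac{d(u)\tau(u)}k=0.
\]
At the same point,
\[
\frac{\partial V}{\partial X}=X(u)+1-\frac{2d(u)}k\sinh u\cosh u=\frac{\sinh^2u}{\tau(u)}\bigl(k(\theta)-k(u)\bigr).
\]
As $X'(u)\le0$, the function $h(u)=V(X(u),d(u))$ is nondecreasing for $u<\theta$ and nonincreasing for $u>\theta$. Thus $D\le h(\theta)$.

\emph{Case $X\le k$.} The function $V(X,0)=X^2/2+X-X^2/k$ is nondecreasing on $[0,k]$, because $X/k\le\min\{1,X\}$ there. So $D\le V(k,0)=\lim_{u\to\infty}h(u)\le h(\theta)$.

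It remains to evaluate $h(\theta)$. Write $V=X+d+N(X,d)$, where $N$ is homogeneous of degree two. Both partial derivatives of $V$ vanish at $u=\theta$, so Euler's identity gives $X+d+2N=0$ there. Hence
\[
h(\theta)=\frac{X(\theta)+d(\theta)}2=\frac{k\cosh^2\theta}{2\tau(\theta)}=\mu(\theta).
\]
Finally, the stated curve with $d=d(\theta)$ ends at $y=1$ and $\xi=X(\theta)$. Along it, $\xi'=k\coth w=k\sqrt{(\xi+d)/\xi}$, so \eqref{eq:amgm} is an equality and $D=h(\theta)$. Other values of $d$ follow by rescaling. \qed

\subsection{Proof of Theorem~\ref{th:benchmarks}}\label{ap:bench}

\emph{Upper bound.} Fix $\theta$. For $0<v<Q_2(1)$, the set $\{t:a_2(t)>v\}$ is a bounded interval starting at $0$. On it, $x_2$ is bi-Lipschitz and rises from $0$ to $1-F_2(v)$. Apply Lemma~\ref{lm:curve} to $\xi=x_1\circ x_2^{-1}$, whose derivative at $x_2(t)$ is $a_1(t)/a_2(t)$ for almost every $t$:
\[
\int_{\{a_2>v\}}(x_1+x_2)a_1\,dt\le2\lambda\int_{\{a_2>v\}}\frac{x_1a_1^2}{a_2}\,dt+\mu\,(1-F_2(v))^2 .
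\]
Integration over $v$ multiplies each integrand by $a_2$. By Lemma~\ref{lm:ding}(ii),
\[
\Rev(Q_1,Q_2)\le2\lambda\int_0^\infty x_1a_1^2\,dt+\mu R_2=\lambda R_1+\mu R_2 .
\]
Now take the infimum over $\theta$.

\emph{Sharpness.} For $\rho=1$, take $Q_1=Q_2$ and note that $\Phi(1)\le1$ by letting $\theta\to\infty$. For the other values, fix $\theta$ and take the equality curve with $d=1/\sinh^2\theta$. It ends at $\xi=1$ and
\[
y=Y:=\frac{\sinh\theta\cosh\theta-\theta}{\sinh\theta\cosh\theta+\theta}<1 .
\]
Define
\[
Q^*(p)=k(\theta)\sqrt{1+\frac d{1-p}},\qquad S^*(p)=\int_p^1\frac{ds}{Q^*(s)} .
\]
Along the curve $\xi'=Q^*(1-\xi)$, so $y=S^*(1-\xi)$ and $S^*(0)=Y$.

For $\delta\in(0,1)$, let $Q_1=\min\{Q^*,1/\delta\}$. Let bidder 2 have value $1$ with probability $Y$ and value $\delta$ otherwise. Then $Q_2\le1\le Q_1$. As $\delta\to0$, we have $R_2\to Y^2$ and
\[
R_1\to J:=2\int_0^1(1-p)Q^*(p)\,dp=2\int_0^Y\xi(\xi')^2dy=\frac{k(\theta)(\sinh4\theta-4\theta)}{8\sinh^4\theta}.
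\]
The substitution $t=S_1(p)$ in Lemma~\ref{lm:ding}(ii) gives
\[
\Rev(Q_1,Q_2)=\int_0^1\bigl(1-p+x_2(S_1(p))\bigr)\,a_2(S_1(p))\,dp .
\]
The integrand is at most $2$. For $p>0$ we have $S_1(p)\to S^*(p)<Y$, and on $[0,Y)$ we have $a_2=1$ and $x_2(t)=t$. By dominated convergence and Lemma~\ref{lm:curve},
\[
\Rev(Q_1,Q_2)\to\int_0^Y(\xi+y)\xi'\,dy=\lambda(\theta)J+\mu(\theta)Y^2\ge J\,\Phi(Y^2/J).
\]
Each linear upper bound passes to the limit, so the last inequality is an equality. The ratio $Y^2/J$ is continuous in $\theta$, tends to $0$ as $\theta\to0$, and tends to $1$ as $\theta\to\infty$. It therefore takes every value in $(0,1)$. \qed

\subsection{Proof of Theorem~\ref{th:n}(i)}\label{ap:upper}

Fix an equilibrium under $(W_1,\dots,W_n)$. Let $F_i$ and $G_i$ be bidder $i$'s value and bid c.d.f.s. Let $b_i(p)=\inf\{b\ge0:G_i(b)\ge p\}$ and $\bar b=\max_ib_i(1)$. Put
\[
\Pi_i=\prod_{j\ne i}G_j,\qquad U_i(v)=\max_{b\ge0}\{v\Pi_i(b)-b\}.
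\]
Call a maximizer \emph{optimal for $i$ at $v$}. The function $U_i$ is convex and Lipschitz, with $U_i(0)=0$. Where it is differentiable, $U_i'(v)=\Pi_i(\beta)$ for every optimal $\beta$.

Parts (i)--(iii) of the next lemma are standard. The comparison of payoffs in (iv) is in the spirit of \citet{chawla}.

\begin{lemma}\label{lm:n}
\begin{itemize}
\item[\textup{(i)}] No bidder has an atom at a positive bid, and some bidder has no atom at zero.
\item[\textup{(ii)}] If $v<v'$, every bid optimal for $i$ at $v$ is at most every bid optimal for $i$ at $v'$. Bidder $i$'s value and bid are jointly distributed as $(W_i(p),b_i(p))$. The bid $b_i(p)$ is optimal at $W_i(p)$ for every $p\in(0,1]$, and $U_i$ is her equilibrium payoff.
\item[\textup{(iii)}] Every point of $[0,\bar b]$ belongs to at least two bid supports.
\item[\textup{(iv)}] If $W_i\ge W_j$, then $U_i\ge U_j$.
\item[\textup{(v)}] If $W_i=Q$ for all $i$, then revenue is at most $R^{(n)}(Q)$.
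\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose $i$ has an atom at $b>0$. That bid must win with positive probability, so $G_j(b)>0$ for all $j$. For any opponent, moving from a bid in $[b-\epsilon,b]$ to one just above $b$ then raises the winning probability by an amount bounded away from zero. A type that bids in this interval has value at least $b-\epsilon$. So for small $\epsilon$ no opponent bids there, and $i$ gains by lowering her bid. If everyone had an atom at zero, a type bidding zero would gain by bidding slightly more.

(ii) By (i), $\Pi_i$ is continuous on $[0,\infty)$. It equals the winning probability at positive bids, and also at zero if $i$ has an atom there. So equilibrium bids are almost surely optimal and earn $U_i$. If $b$ and $b'$ are optimal at $v<v'$, adding the two optimality conditions gives $\Pi_i(b')\ge\Pi_i(b)$. Then $b'<b$ would contradict the optimality of $b$. Value and bid are thus comonotone, which gives their joint distribution. Optimality extends from almost every $p$ to every $p$ by left-continuity.

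(iii) Otherwise there is an open interval in $(0,\bar b)$ in which no one, except possibly some bidder $i$, bids. Then $\Pi_i$ is constant there, so $i$ does not bid there either. Enlarge it to a maximal open interval without bids. Its upper endpoint lies in some bidder's support, so by continuity it is optimal for her at some value. By (i), a slightly lower bid wins equally often, a contradiction.

(iv) Let $\Delta=U_j-U_i$. For $v>W_j(1)$, an optimal bid of $j$ is at least $b_j(1)$. There $G_j=1$, so $\Pi_j\le\Pi_i$ and $\Delta(v)\le0$.

Now suppose $\Delta(v)>0$, where $v$ is not an atom of $F_i$ or $F_j$ and both payoffs are differentiable at $v$. Let $\beta_i,\beta_j$ be optimal at $v$. Then $\Pi_j(\beta_j)>\Pi_i(\beta_j)$, and so by (ii),
\[
G_i(\beta_j)>G_j(\beta_j)\ge F_j(v)\ge F_i(v).
\]
Some types of $i$ above $v$ therefore bid at most $\beta_j$, which forces $\beta_i\le\beta_j$. Hence $\Delta'(v)=\Pi_j(\beta_j)-\Pi_i(\beta_i)>0$. The Lipschitz function $\Delta$ thus increases wherever it is positive. Since it is eventually nonpositive, it is never positive.

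(v) Revenue is the winner's expected value minus the bidders' expected payoffs. For any profile, therefore,
\begin{equation}\label{eq:surplus}
\text{revenue}\le\int_0^\infty\Bigl(1-\prod_iF_i(v)\Bigr)dv-\sum_i\mathbb E\,U_i(v_i).
\end{equation}
If all $F_i$ equal $F$, then all $U_i$ equal one function $U$, by (iv). At almost every $v$, considering the bidder with the largest optimal bid gives $U'(v)\ge F(v)^{n-1}$. So \eqref{eq:surplus} is at most $\int_0^\infty[1-F^n-n(1-F)F^{n-1}]\,dv=R^{(n)}(Q)$.
\end{proof}

We now prove the upper bound. Let $P=\prod_jG_j$ and define the outsider's payoff by $U_0(v)=\max_{b\ge0}\{vP(b)-b\}$. Then $U_0\le U_i$ for all $i$. Put
\[
\tilde Q(p)=\inf_{s\in[p,1]}\frac{Q(s)}s,\qquad f(v)=\Pr\bigl(\tilde Q(p)<v\bigr),
\]
with $p$ uniform. The function $\tilde Q$ is nondecreasing, and $Q(p)\le\tilde Q(p)\le Q(p)/p$. In particular, $f\le F_i$ for all $i$.

Let $\beta$ attain $U_0(v)$. Fix $j$ and any $s\in(G_j(\beta),1]$. The bid $b=b_j(s)$ exceeds $\beta$ and satisfies $G_j(b)=s$. Optimality for $j$ and for the outsider gives
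\[
W_j(s)\bigl[\Pi_j(b)-\Pi_j(\beta)\bigr]\ge b-\beta\ge v\bigl[P(b)-P(\beta)\bigr]\ge vs\bigl[\Pi_j(b)-\Pi_j(\beta)\bigr].
\]
The first inequality shows that $\Pi_j(b)>\Pi_j(\beta)$. So $Q(s)\ge W_j(s)\ge vs$. It follows that $\tilde Q\ge v$ on $(G_j(\beta),1]$, that is, $G_j(\beta)\ge f(v)$. Hence $U_0'(v)=P(\beta)\ge f(v)^n$ for almost every $v$. By \eqref{eq:surplus}, revenue is at most
\[
\int_0^\infty\Bigl[1-\prod_iF_i-f^n\sum_i(1-F_i)\Bigr]dv .
\]
For $(F_1,\dots,F_n)\in[f,1]^n$, the derivative of the integrand in $F_i$ is $f^n-\prod_{j\ne i}F_j\le0$. So the integrand is at most $1-f^n-n(1-f)f^n$. This is the probability that at least two of $n+1$ independent copies of $\tilde Q(p)$ are at least $v$. Revenue is therefore at most the expected second-highest of these copies, which is
\[
(n+1)n\int_0^1(1-p)p^{n-1}\tilde Q(p)\,dp\le(n+1)n\int_0^1(1-p)p^{n-2}Q(p)\,dp=\frac{n+1}{n-1}R^{(n)}(Q).
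\]
\qed

\subsection{Proof of Theorem~\ref{th:n}(ii) and (iii)}\label{ap:lower}

\emph{The distributions.} There are $m\ge2$ strong bidders and $\ell=n-m\ge1$ weak ones. The function $g(z)=z^{m-1}(1-z)$ decreases strictly on $[1-1/m,1]$. Choose $1-1/m\le L<\sigma<1$ and set
\[
H=\frac m{m-1},\qquad\eta=1-\sigma,\qquad u=g(\sigma),\qquad y=\Bigl(\frac u{g(L)}\Bigr)^{1/(n-1)},\qquad x=Ly .
\]
Under $Q$, the values $L,1,H$ have probabilities $x,\sigma-x,\eta$. The strong bidders keep $Q$. The weak bidders have values $L,1$ with probabilities $y,1-y$. Since $x<y<1$, this is a weakening.

\emph{The equilibrium.} Write $G_s,G_w$ for the bid c.d.f.s of a strong and a weak bidder. Their winning probabilities are $\Pi_s=G_s^{m-1}G_w^{\ell}$ and $\Pi_w=(G_s/G_w)\Pi_s$. Define the c.d.f.s on three consecutive ranges of bids $b$.
\begin{itemize}
\item \emph{Low:} $G_w=y$, $G_s$ rises from $0$ to $x$, and $b=L\Pi_s$.
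\item \emph{Middle:} a parameter $z$ rises from $L$ to $\sigma$, with $G_w=(u/g(z))^{1/(n-1)}$, $G_s=zG_w$ and $b=\Pi_w$.
\item \emph{High:} $G_w=1$, $G_s$ rises from $\sigma$ to $1$, and $b=\sigma^m+H(G_s^{m-1}-\sigma^{m-1})$.
\end{itemize}
The definitions agree at the junctions, $b$ increases strictly, and both c.d.f.s are nondecreasing. Strong types $L,1,H$ mix over the low, middle and high ranges, respectively. Weak type $1$ mixes over the middle range, and weak type $L$ bids zero.

On the middle range, $\Pi_s-\Pi_w=G_w^{n-1}g(z)=u$. So $\Pi_s$ is concave and piecewise linear in $b$, with slopes $1/L$, $1$ and $1/H$. Each strong type therefore best responds. Their payoffs are $0$, $u$ and $u+(H-1)\sigma^{m-1}$.

For the weak bidders, $\Pi_w\le b$ everywhere. On the low range this holds because $G_s/G_w\le L$. On the high range it holds because $z^m-Hz^{m-1}$ is nonincreasing on $[0,1]$. No weak type can earn more than zero, and each earns zero. The profile is thus an equilibrium.

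\emph{The revenue.} Let $\psi_n(q)$ be the probability of at least two successes in $n$ independent trials with success probability $q$. The winner always has the highest value. Her expected value is
\[
L+(1-L)(1-x^my^\ell)+(H-1)(1-\sigma^m).
\]
Subtract the payoffs and use $u=(1-L)x^{m-1}y^\ell$ to obtain
\begin{equation}\label{eq:revweak}
\text{revenue}=1-u\,[x+m(1-x)]+(H-1)\psi_m(\eta).
\end{equation}
The benchmark is $L+(1-L)\psi_n(1-x)+(H-1)\psi_n(\eta)$. Since $(1-L)x^{n-1}=uL^\ell$,
\begin{equation}\label{eq:revsym}
R^{(n)}(Q)=1-uL^\ell\,[x+n(1-x)]+(H-1)\psi_n(\eta).
\end{equation}
As $\psi_n(\eta)\le\binom n2\eta^2$, revenue exceeds the benchmark by at least $uA-C$, where
\[
A=L^\ell[x+n(1-x)]-[x+m(1-x)],\qquad C=\frac{n(n-1)\eta^2}{2(m-1)} .
\]

\emph{Part (ii).} Take $\ell=\lfloor n/2\rfloor$, $L=1-1/(4n)$ and $\eta=1/(25n)$. Both $\ell$ and $m-1$ are at most $n/2$. By Bernoulli's inequality, $L^\ell\ge7/8$, $L^{m-1}\ge7/8$ and $u\ge0.98\,\eta$. Also,
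\[
y^{n-1}\le\frac{\eta}{\frac78(1-L)}=\frac{32}{175}<e^{-3/2}.
\]
Hence $1/y\ge1+\frac3{2(n-1)}$, and $n(1-x)\ge n(1-y)\ge\frac{3n}{2n+1}\ge\frac97$. Since $m\le2n/3$,
\[
A\ge\Bigl(\frac78-\frac23\Bigr)n(1-x)-\frac18\ge\frac17 .
\]
Finally, $(n-1)/(m-1)\le3$ gives $C\le0.06\,\eta$. The gain is thus at least $0.08\,\eta=0.0032/n$. By \eqref{eq:revsym}, $R^{(n)}(Q)\le1+C<1.001$, so the relative gain exceeds $1/(400n)$.

\emph{Part (iii).} Take $\ell=1$ and $L=1-1/(4n)$, and let $\eta\to0$. Then $u/\eta\to1$, $x\to0$ and $A\to nL-(n-1)=3/4$, while $C=O(\eta^2)$. The gain is positive for small $\eta$. \qed

\subsection{Proof of Example~\ref{eg:three}}\label{ap:eg}

After dividing values by $7$, the example is the construction of Appendix~\ref{ap:lower} with $m=2$, $\ell=1$ and
\[
L=\tfrac67,\qquad H=2,\qquad\sigma=\tfrac{24}{25},\qquad u=\tfrac{24}{625},\qquad x=\tfrac{12}{25},\qquad y=\tfrac{14}{25}.
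\]
Equations \eqref{eq:revweak} and \eqref{eq:revsym} give the stated numbers, and Lemma~\ref{lm:n}(v) covers all equilibria of the symmetric auction. It remains to show that every equilibrium after the weakening is efficient and has the payoffs found above. Fix one, and label bidders 1 and 2 so that $G_1(0)\ge G_2(0)$. By Lemma~\ref{lm:n}(iv), $U:=U_1=U_2\ge U_3$.

\emph{Step 1: the strong bidders.} Let $b>0$ lie in the support of bidder $i\in\{1,2\}$. It is optimal for her at some $v$, so $\Pi_i(b)>0$. For every $j$,
\[
v\Pi_i(b)-b=U(v)\ge U_j(v)\ge v\Pi_j(b)-b,
\]
and hence $G_i(b)\le G_j(b)$. So on any open interval where $G_1\ne G_2$, the larger of the two is constant. By continuity they cannot separate once they have met, and $G_1=\max\{G_1(0),G_2\}$.

By Lemma~\ref{lm:n}(iii), bidder 2's support is then all of $[0,\bar b]$. Thus $G_2\le\min\{G_1,G_3\}$ everywhere, and $G_2(0)=0$ by Lemma~\ref{lm:n}(i). Her three types fill intervals $[0,\beta]$, $[\beta,\beta']$ and $[\beta',\bar b]$, with $G_2(\beta)=x$ and $G_2(\beta')=\sigma$. On these intervals $\Pi_2$ has slopes $1/L$, $1$ and $1/2$.

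Moreover, $\Pi_2(0)=0$. This is immediate if $G_1(0)=0$. Otherwise zero is optimal for bidder 1 at $L$, and $L\Pi_2(0)\le U(L)=L\Pi_1(0)=0$. So $\Pi_2(b)=b/L$ on $[0,\beta]$, and $U(L)=0$.

\emph{Step 2: low bids.} Note that $\Pi_3=(G_2/G_3)\Pi_2\le\Pi_2$ at positive bids. Type $L$ of bidder 3 therefore loses money above $\beta$. If her highest bid $b=b_3(y)$ were in $(0,\beta]$, it would earn $b\,(G_2(b)/y-1)<0$. So she bids zero, and $y':=G_3(0)\ge y$. Now $\Pi_2(0)=0$ forces $G_1(0)=0$, so $G_1=G_2=:G$.

Type $1$ of bidder 3 earns $b\,\bigl(G(b)/(LG_3(b))-1\bigr)<0$ at any $b\in(0,\beta)$. Hence $G_3=y'$ on $[0,\beta]$, and
\[
U(1)=\Pi_2(\beta)-\beta=(1-L)xy'=uy'/y .
\]

\emph{Step 3: high bids.} Let $b^*=b_3(1)$. If $b^*>\beta'$, then $\Pi_2(b^*)=G(b^*)>\sigma\ge\Pi_2(\beta')$, and so
\[
b^*-\beta'\ge2\bigl(G(b^*)-\sigma\bigr)>G(b^*)^2-\sigma^2=\Pi_3(b^*)-\Pi_3(\beta').
\]
Type $1$ of bidder 3 would prefer $\beta'$ to $b^*$. Hence $b^*\le\beta'$. Together with Step 2, this shows that the allocation is efficient.

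\emph{Step 4: payoffs.} We have $\Pi_2(\beta')=\sigma$ and $\beta'=\sigma-U(1)$. By bidding $\beta'$, type $1$ of bidder 3 earns $\sigma^2-\beta'=U(1)-u$. If $y'>y$, this is positive, yet that type sometimes bids zero and earns nothing. So $y'=y$, $U(1)=u$ and $U(2)=2\sigma-\beta'=u+\sigma$.

Finally, $b^*\in[\beta,\beta']$, so $b^*=G(b^*)-u$ and
\[
U_3(1)=u-G(b^*)\bigl(1-G(b^*)\bigr)\le0,
\]
because $z(1-z)\ge u$ on $[x,\sigma]$. Bidder 3 thus earns zero. The winner's expected value and all payoffs agree with those in Appendix~\ref{ap:lower}, and therefore so does revenue. \qed

\end{document}
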